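# An Exponential Separation Between Entropy-Annealed and Unregularized Natural Actor-Critic

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that entropy regularization can make Natural Actor-Critic exponentially faster on the *unregularized* objective. We consider discounted Markov decision processes in which linear features represent only the regularization path, that is, the optimal soft action-value function at each temperature. This is weaker than representing the action-values of all policies. If the temperature is lowered gradually, a single-loop algorithm with a temporal-difference critic finds an $\varepsilon$-optimal last iterate after $\tilde{\mathcal O}(\varepsilon^{-2})$ updates. The constants are polynomial, and no assumption is made about the training policies. In contrast, we construct an exactly realizable problem with 15 states on which the same actor update needs $\exp(\Omega(1/(1-\gamma)))$ iterations at every fixed temperature, including zero. This holds even with an exact critic and adaptively chosen step sizes. For centered critics, the lower bound is $\exp(\Omega(1/\sqrt{1-\gamma}))$. After an exponentially small change of rewards, the unregularized iteration never approaches optimality, while the annealed algorithm still succeeds.

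## 1 Introduction

**Motivation.** Tan (2026) asks whether entropy regularization, with a well-tuned temperature, lets Natural Policy Gradient (NPG) methods close the unregularized performance gap faster than their unregularized counterparts. For single-loop Natural Actor-Critic (NAC) at a fixed temperature, that work proves a last-iterate rate of $\tilde{\mathcal O}(T^{-1/3})$ in its Deterministic Regime, assuming a positive action gap.

Two issues remain. First, a comparison of upper bounds cannot show that regularization is responsible for a speedup. That requires a lower bound for the unregularized method. Second, the guarantees of Agarwal et al. (2021), Yuan et al. (2023), Cayci et al. (2024) and Tan (2026) charge for the critic's approximation error at every policy that training produces. Requiring only that the optimal action-value function be linear does not suffice, because the problem then needs exponentially many samples (Weisz et al., 2021). We address both issues through one question:

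> *Is there a class of problems, defined only through optimal value functions and optimal policies, that entropy-regularized NAC solves in polynomial time while unregularized NPG cannot, however its step sizes are tuned?*

**Algorithm: Single-Loop, Entropy-Annealed NAC.** We keep the uncentered actor update of Tan (2026), with one critic update per actor update. The temperature starts high and decreases geometrically. The critic may bootstrap and needs no projection.

**Table 1.** Unregularized guarantees with linear features. Here $T$ counts stochastic updates and $H=1/(1-\gamma)$. Approximation-error terms are omitted.

| Reference | Temperature | Values that must be nearly linear | Last-iterate result |
|---|---|---|---|
| Yuan et al. (2023), double-loop | zero | those of the training policies | $\tilde{\mathcal O}(T^{-1/2})$ |
| Tan (2026, Part II), single-loop | fixed | those of the training policies | $\tilde{\mathcal O}(T^{-1/3})$, with an action gap |
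| Theorem 4.1, single-loop | annealed | optimal soft values | $\tilde{\mathcal O}(T^{-1/2})$; $e^{-\tilde\Omega(\sqrt T)}$ with an action gap |
| Theorem 6.1, exact critic | zero or fixed | optimal soft values | gap $\Omega(H)$ for $e^{\Omega(H)}$ iterations |

**Analysis and Results.** The answer to the question is yes (Corollary 6.1).

- *Path tracking (Part I).* A small error in the logits of a soft-optimal policy changes its soft value only to second order. The regularized critic therefore pulls the actor back toward the optimum, even if nearby policies have nonlinear values. Slow cooling keeps the iterates in this region. Under an action gap, the resulting rate also settles the last-iterate question in Remark 10.2 of Tan (2026).
- *Instability at a fixed temperature (Part II).* In continuous time, unregularized NPG follows the same path. A discrete step lags behind it, because the path is curved. In our construction the critic amplifies this lag exponentially, and the amplified lag locks in a wrong decision.
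- *Error floors.* The annealed algorithm magnifies approximation error by a polynomial factor. Unregularized NPG can magnify it exponentially, for every step-size rule and every sufficiently accurate sample-based critic.

**Related Works.** For finite state spaces, single-loop actor-critic methods are now known to attain $\tilde{\mathcal O}(\varepsilon^{-2})$ sample complexity (Hamza and Chen, 2026; Kumar et al., 2026). Mei et al. (2020) contrast sublinear and linear rates for softmax policy gradient, where the linear rate concerns the regularized objective. Li et al. (2023) prove an exponential lower bound for exact softmax policy gradient, which tabular NPG escapes. Failures of approximate policy iteration are classical (Bertsekas and Tsitsiklis, 1996). We know of no earlier superpolynomial separation between regularized and unregularized NPG.

Several ingredients of Part I are known:

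- The second-order behavior of soft policy evaluation appears in Aguirregabiria and Mira (2002) and Cen et al. (2022). Liu et al. (2026) use a version of it offline.
- Müller and Cayci (2024) identify the regularization path with the natural gradient flow.
- Decreasing regularization is studied by Li et al. (2024). Our cooling rule is modeled on short-step path following (Nesterov and Nemirovskii, 1994).
- The stability argument for bootstrapping follows Tsitsiklis and Van Roy (1997).

In finite-horizon problems with resets, backward induction can exploit a single realizable optimum, given an action gap (Du et al., 2020) or regularization (Foster et al., 2025). A stationary discounted problem has no last stage from which to start such an induction. Without resets, a gap does not suffice (Wang et al., 2021).

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the supremum norm. The symbols $\tilde{\mathcal O}$ and $\tilde\Omega$ hide logarithmic factors, including those in the confidence level.

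## 2 Problem Formulation

### 2.1 Setup

Let $(\mathcal S,\mathcal A,\mathcal P,r,\gamma,\mu)$ be a discounted Markov decision process (MDP) with $r\in[0,1]$ and $2\le|\mathcal A|<\infty$. The state space may be infinite. Put $H=1/(1-\gamma)$.

Let $\mathrm{KL}_\pi(s)\in[0,\log|\mathcal A|]$ be the Kullback–Leibler divergence of $\pi(\cdot|s)$ from the uniform distribution. For $\tau\ge0$, define

$$V^\pi_\tau(s)=\mathbb E_\pi\Big[\sum_{t\ge0}\gamma^t\big(r(s_t,a_t)-\tau\,\mathrm{KL}_\pi(s_t)\big)\,\Big|\,s_0=s\Big],\qquad Q^\pi_\tau=r+\gamma\mathcal PV^\pi_\tau .$$

These differ from the usual entropy-regularized values by additive constants. The optimal values are $V^*_\tau$ and $Q^*_\tau$. For $\tau>0$, the optimal policy is $\pi^*_\tau\propto\exp(Q^*_\tau/\tau)$. We call $\tau\mapsto Q^*_\tau$ the *regularization path*. The goal is to maximize $J_0(\pi)=\mathbb E_\mu V_0^\pi$.

The MDP has *action gap* $\Delta$ if every nonzero value of $V_0^*(s)-Q_0^*(s,a)$ is at least $\Delta$.

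Policies are log-linear: $\pi_\omega(a|s)\propto\exp(\omega^\top\phi(s,a))$. The training measure $d^\pi$ is the normalized discounted state-action visitation measure of $\pi$. Its initial pair is drawn either from $\mu\times\pi$ or from a fixed restart distribution $\nu$. Part I allows both choices. Write $\Sigma(\pi)=\mathbb E_{d^\pi}[\phi\phi^\top]$.

### 2.2 Natural Actor-Critic Algorithms

The *ideal uncentered critic* $\theta_\tau(\omega)$ minimizes

$$\mathbb E_{d^{\pi_\omega}}\big[(Q^{\pi_\omega}_\tau-\theta^\top\phi)^2\big].$$

The *ideal centered critic* minimizes the same loss after the statewise $\pi_\omega$-means are subtracted from $Q^{\pi_\omega}_\tau$ and $\phi$. With either critic, the ideal iteration at temperature $\tau$ is

$$\omega_0=0,\qquad \omega_{t+1}=\omega_t+\eta_t\big(\theta_\tau(\omega_t)-\tau\omega_t\big),\qquad \eta_t\ge0,\quad \tau\eta_t\le1. \tag{1}$$

At $\tau=0$, these are the exact forms of Q-NPG and NPG in Agarwal et al. (2021) and Yuan et al. (2023). At $\tau>0$, the uncentered version is the ideal update of Tan (2026).

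**Algorithm 1 (Single-Loop, Entropy-Annealed NAC).** Fix any rollout length $n\ge1$ and set $\theta=\omega=0$. For each stage $k=0,1,\dots$, repeat the following steps $N_k$ times.

1. **Sampling:** With $\pi=\pi_\omega$, draw $(s_0,a_0)\sim d^\pi$ afresh and follow $\pi$ for $n$ steps.
2. **Evaluation:** Set
$$\hat Q=\sum_{j<n}\gamma^j\big(r(s_j,a_j)-\gamma\tau_k\mathrm{KL}_\pi(s_{j+1})\big)+\gamma^n\theta^\top\phi(s_n,a_n).$$
3. **Critic update:** $\theta\leftarrow\theta+\alpha_k\big(\hat Q-\theta^\top\phi(s_0,a_0)\big)\phi(s_0,a_0)$.
4. **Actor update:** $\omega\leftarrow\omega+\eta_k(\theta-\tau_k\omega)$.

At the end of the stage, set $\omega\leftarrow(\tau_k/\tau_{k+1})\,\omega$.

The choice $n=1$ gives a TD(0) critic, and large $n$ approaches Monte Carlo evaluation. One draw from $d^\pi$ costs $\mathcal O(H)$ transitions in expectation.

### 2.3 Structural Assumptions

**Assumption 1 (Bounded Features).** $\|\phi(s,a)\|\le1$ for all $(s,a)$.

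**Assumption 2 (Path Realizability).** For every $\tau>0$, there is $\theta^*_\tau$ with $\|Q^*_\tau-\phi^\top\theta^*_\tau\|_\infty\le\epsilon_\infty$.

**Assumption 3 (Feature Moment on the Path).** There is $\kappa\in(0,1]$ such that $\Sigma(\pi^*_\tau)\succeq\kappa I$ for every $\tau>0$.

None of these refers to the iterates. Assumption 3 is Assumption 10 of Tan (2026), imposed at all temperatures. With restarts, it holds whenever $\mathbb E_\nu[\phi\phi^\top]\succeq H\kappa I$.

## 3 Path Identities and Stability Bounds

The first lemma shows that Assumption 2 follows from the standard all-policy condition for *unregularized* methods. In particular, it holds in tabular and linear MDPs.

**Lemma 3.1 (Regularization Path).** For $0\le\tau'\le\tau$, we have $0\le Q^*_\tau\le H$ and

$$0\le Q^*_{\tau'}-Q^*_\tau\le H(\tau-\tau')\log|\mathcal A|.$$

The same bounds hold for $V^*_\tau$. Moreover, for $\tau>0$,

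$$Q^*_\tau=\tau\int_0^{1/\tau}Q_0^{\pi^*_{1/\beta}}\,\mathrm d\beta.$$

Hence Assumption 2 holds if every $Q_0^\pi$ is within $\epsilon_\infty$ of the feature span in supremum norm.

Let $\mathcal T^\pi_\tau$ be the soft policy-evaluation operator on action-value functions. Its fixed point is $Q^\pi_\tau$.

**Lemma 3.2 (Second-Order Stability).** Suppose $\pi\propto\exp(Q^*_\tau/\tau+v)$ with $\|v\|_\infty\le z$. Then, for every $n\ge1$, each of

$$\|Q^*_\tau-(\mathcal T^\pi_\tau)^nQ^*_\tau\|_\infty,\qquad \|Q^*_\tau-Q^\pi_\tau\|_\infty,\qquad \|V^*_\tau-V^\pi_\tau\|_\infty$$

is at most $H\tau z^2/2$. Under Assumptions 1 and 3, also $\Sigma(\pi)\succeq(\kappa-Hz)I$.

# Part I. Annealed Temperature

## 4 Unregularized Convergence by Path Tracking

Fix $\delta\in(0,1)$. The temperatures $\tau_k$ and tracking radii $\ell_k$ are

$$\rho=\frac{\kappa}{128H^2},\qquad \zeta=\frac{\rho\sqrt\kappa}{20H\log|\mathcal A|},\qquad \tau_k=\frac{4H}{\rho\sqrt\kappa}(1-\zeta)^k,\qquad \ell_k=\rho\tau_k .$$

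Define

$$m=\frac{\kappa}{4H},\quad G_k=4H(1+\tau_k\log|\mathcal A|),\quad M_k=\frac{2^{15}G_k^2}{m^2\ell_k^2},\quad L_k=2\log\frac{16M_k(k+1)^2}{\delta},$$

and run Algorithm 1 with

$$\alpha_k=\frac1{mM_kL_k},\qquad N_k=2\lceil3M_kL_k\rceil,\qquad \frac1{M_kL_k}\le\tau_k\eta_k\le1 .$$

Any actor step size in this range is allowed. We call stage $k$ *admissible* if $\epsilon_\infty\le H\rho^2\tau_k$. The admissible stages form an initial segment, and all stages are admissible when $\epsilon_\infty=0$.

**Lemma 4.1 (One-Stage Tracking).** Let Assumptions 1–3 hold. Suppose that an admissible stage $k$ begins with both $\|\theta-\theta^*_{\tau_k}\|$ and $\|\tau_k\omega-\theta^*_{\tau_k}\|$ at most $\ell_k/2$. Then, with conditional probability at least $1-\delta/(2(k+1)^2)$, both errors are at most $\ell_k$ throughout the stage and at most $0.3\,\ell_k$ after its last update.

**Theorem 4.1 (Unregularized Last-Iterate Convergence).** Let Assumptions 1–3 hold. With probability at least $1-\delta$, every policy $\pi$ in every admissible stage $k$ satisfies

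$$\|V_0^*-V_0^\pi\|_\infty\le2H\tau_k\log|\mathcal A|. \tag{2}$$

On this event, the following statements hold.

(a) Let $\varepsilon\in(0,1]$ satisfy $\varepsilon\ge2^{16}H^4\kappa^{-2}\epsilon_\infty\log|\mathcal A|$. Stop after the first stage with $2H\tau_k\log|\mathcal A|\le\varepsilon$. The last policy of that stage is $\varepsilon$-optimal at every state, and the total number of updates is

$$\tilde{\mathcal O}\left(\frac{H^{13}\log^3|\mathcal A|}{\kappa^{11/2}\,\varepsilon^2}\right).$$

(b) Let $\epsilon_\infty=0$, and regard $H,\kappa,|\mathcal A|$ as fixed. The policy after $t$ updates has gap $\tilde{\mathcal O}(t^{-1/2})$. If the MDP has action gap $\Delta$, the same run has gap $\exp(-\tilde\Omega(\Delta\sqrt t))$.

The dependence on $\varepsilon$ is optimal up to logarithms, already for tabular problems (Azar et al., 2013). We have not optimized the powers of $H$ and $\kappa$. The algorithm does not need to know $\Delta$.

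**Corollary 4.1 (Ideal Annealed Iteration).** Replace each stage by one update (1) with the ideal uncentered critic and $\eta=1/\tau_k$, keeping the rescaling between stages. Under the conditions of Theorem 4.1(a), an $\varepsilon$-optimal policy is reached within

$$\mathcal O\Big(H^3\kappa^{-3/2}\log|\mathcal A|\,\log\frac{H|\mathcal A|}{\kappa\varepsilon}\Big)$$

iterations.

# Part II. Fixed Temperature

## 5 A Path-Realizable Hard Instance

The construction rests on one observation. A soft-optimal agent earns the same value whether it picks a reward in a single step or through a two-level decision. Off the path, the two values differ. We feed that difference into the critic with a large gain.

There are two such decisions. The first amplifies any lag behind the path. The second turns the amplified lag into a persistent mistake.

### 5.1 States and Features

Let $\mathcal A=\{1,\dots,8\}$ and $\epsilon\in[0,1]$, and let $H$ exceed a sufficiently large universal constant. With $c_1=0$ and $c_2=3/4$, define the reward vectors

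$$v_R=(1,1,1,1,0,0,0,0),\qquad v_{S_i}=(c_i,\dots,c_i),\qquad v_{F_i}=(1,0,c_i,\dots,c_i).$$

A *bandit state* with vector $v$ pays $v(a)$, and its transitions do not depend on $a$.

**Absorbing states.** There are five absorbing bandit states $\bar R,\bar S_1,\bar S_2,\bar F_1,\bar F_2$, with the corresponding reward vectors.

**Loops.** For $i=1,2$, the state $D_i$ pays zero. Actions 1 and 2 lead to a bandit state $R_i$ with vector $v_R$. The other six actions lead to a bandit state $S_i$ with vector $v_{S_i}$. Each of $R_i$ and $S_i$ stays in place with probability $(1-\gamma)/\gamma$ and otherwise returns to $D_i$.

**Probes.** For $i=1,2$, probe $i$ has two sides, $+$ and $-$. No state outside a probe leads into it. The exit distributions are given below, with all remaining probability sent to $\bar S_1$.

| | side $+$ | side $-$ |
|---|---|---|
| probe 1 | $\bar R:q,\quad D_1:\tfrac14$ | $\bar S_1:q,\quad \bar F_1:\tfrac18$ |
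| probe 2 | $\bar R:q,\quad D_1:\tfrac14,\quad D_2:8q$ | $\bar S_2:q,\quad \bar F_1:\tfrac18,\quad \bar F_2:4q$ |

The probes are implemented in one of two ways.

- *Version A, for the uncentered critic.* Each side is a state whose actions are identical. It stays in place with probability $\gamma$ and otherwise exits. Side $+$ pays zero and side $-$ pays $(1-\gamma^2)\epsilon$. Set $\lambda=8$ and $\chi=\gamma/(1+\gamma)$.
- *Version B, for the centered critic.* Each probe is one state, from which every action exits at once. Actions 1–4 form side $+$ and pay zero. Actions 5–8 form side $-$ and pay $\epsilon$. Set $\lambda=8\sqrt H$ and $\chi=\gamma$.

In both versions, put

$$q=\frac{\lambda}{\chi H},\qquad K=\frac1{8q}.$$

Thus $K\ge H/192$ in Version A and $K\ge\sqrt H/128$ in Version B. The versions have 15 and 13 states, respectively. The objective starts at $D_2$. Training uses restarts from the uniform distribution $\nu$ on all state-action pairs.

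**Features.** Partition the states into 13 *blocks*: the two probes and the eleven remaining single states. The features are the 13 block indicators and three further coordinates, which vanish where not specified:

- $\phi_x=v(a)-\frac18\sum_{a'}v(a')$ at a bandit state with vector $v$;
- $\phi_{y_i}=\mathbf 1\{a\le2\}-\frac14$ at $D_i$, and $\phi_{y_i}=\pm\lambda/2$ on side $\pm$ of probe $i$.

The policy depends only on the corresponding actor coordinates $(x,y_1,y_2)$.

### 5.2 The Ideal Critic in Closed Form

Define

$$f_i(x)=\log\frac{1+e^x}{2}-c_ix,\qquad \Lambda(y)=\log\frac{3+e^y}{4},\qquad p(y)=\Lambda'(y)=\frac{e^y}{3+e^y}.$$

Writing $f_i$ for $f_i(x)$, set

$$\Gamma_i=p(f_i)-p(y_i),\qquad B_i=\Lambda(f_i)-\Lambda(y_i)-p(y_i)(f_i-y_i)\ge0,$$

$$W_i=(1-\tau x)f_i'\,\Gamma_i+\tau B_i .$$

For a function $F$ of $x$, write $[F]=(1-\tau x)F'(x)+\tau F(x)$.

**Lemma 5.1 (Critic Formula).** For all $\tau\ge0$ and all $\omega$, there are $w_1,w_2\in[\frac12,1]$ such that the ideal critic satisfies

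$$\theta_x=1,\qquad \theta_{y_1}=[f_1]-w_1\Big(KW_1+\frac\epsilon\lambda\Big),\qquad \theta_{y_2}=[f_2]-w_2\Big(KW_1+4W_2+\frac\epsilon\lambda\Big).$$

**Lemma 5.2 (Structural Properties).** After the features are divided by $\lambda$, Assumptions 1–3 hold with $\epsilon_\infty=\epsilon$ and $\kappa=1/(1280H^2)$. The moment bound holds for every policy, and the MDP has action gap $1/4$.

Rescaling the features does not change the policies generated by (1), so we keep the unscaled coordinates below.

## 6 Exponential Lower Bound and Separation

We treat two kinds of runs together. In both, the step sizes may be chosen adaptively and with full knowledge of the MDP.

- An *exact run* has $\epsilon=0$, follows (1) at any fixed $\tau\ge0$, and lasts at most $e^{K/500}$ iterations.
- A *perturbed run* has $\epsilon\in[e^{-K/500},1]$ and unlimited length. It follows $\omega_{t+1}=\omega_t+\eta_t\hat\theta_t$ from $\omega_0=0$, with $\eta_t\ge0$. Here $\hat\theta_t$ is any vector satisfying $\|\phi^\top(\hat\theta_t-\theta_0(\omega_t))\|_\infty\le\epsilon/H$ for some ideal unregularized critic $\theta_0(\omega_t)$.

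The *lag* of the first decision is $e_t=f_1(x_t)-y_{1,t}$.

**Lemma 6.1 (Lag Amplification).** In either kind of run, $x_t$ is nondecreasing and $e_t\ge0$. There is a universal constant $c_0>0$ such that $\Gamma_1\ge c_0$ and $B_1\ge c_0$ at every iterate with $1<x_t\le32$.

**Theorem 6.1 (Exponential Lower Bound).** There is a universal constant $H_0$ such that, for $H\ge H_0$, every policy $\pi_t$ in an exact or perturbed run satisfies

$$J_0(\pi^*_0)-J_0(\pi_t)\ge\frac{3H}{32}.$$

In particular, under exact path realizability, iteration (1) needs $e^{\Omega(H)}$ steps with the uncentered critic and $e^{\Omega(\sqrt H)}$ steps with the centered critic. This holds at every fixed temperature, including zero.

**Corollary 6.1 (Exponential Separation).** Consider either version, with $H$ sufficiently large and $\epsilon\in\{0\}\cup[e^{-K/500},H^{-9}]$.

(a) Algorithm 1 reaches unregularized gap at most $1$ after $\tilde{\mathcal O}(H^{24})$ stochastic updates, with probability at least $1-\delta$. Its ideal version needs $\mathcal O(H^6\log H)$ iterations.

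(b) If $\epsilon=0$, every fixed-temperature iteration (1) has gap at least $3H/32$ during its first $e^{K/500}$ steps.

(c) If $\epsilon>0$, every unregularized run whose critic errors are at most $\epsilon/H$ has gap at least $3H/32$ forever.

**Remark 6.1 (Role of the Temperature).** Let $\epsilon=0$. On the curve $y_i=f_i(x)$ we have $W_i=0$, so the critic is exact there at every temperature. Off the curve, the first-order part of $W_i$ carries the factor $1-\tau x$. Annealing keeps $x$ close to $1/\tau$ and suppresses this factor. A fixed small temperature leaves it close to one while the actor crosses $x\in[0,1/2]$. The resulting approximation error at the training policies explains why the upper bounds in Table 1 for fixed temperatures are not contradicted.

**Remark 6.2 (Scope of the Lower Bound).** Theorem 6.1 concerns the NPG and NAC updates specified above. Corollary 6.1(c) with $\epsilon=H^{-9}$ covers every sample-based implementation that maintains critic accuracy $H^{-10}$. We make no claim about runs with larger critic errors, or about other actor updates.

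## References

Agarwal, A., Kakade, S. M., Lee, J. D., and Mahajan, G. (2021). On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *JMLR*, 22.

Aguirregabiria, V. and Mira, P. (2002). Swapping the nested fixed point algorithm: A class of estimators for discrete Markov decision models. *Econometrica*, 70.

Azar, M. G., Munos, R., and Kappen, H. J. (2013). Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 91.

Bertsekas, D. P. and Tsitsiklis, J. N. (1996). *Neuro-Dynamic Programming*. Athena Scientific.

Cayci, S., He, N., and Srikant, R. (2024). Convergence of entropy-regularized natural policy gradient with linear function approximation. *SIAM Journal on Optimization*, 34.

Cen, S., Cheng, C., Chen, Y., Wei, Y., and Chi, Y. (2022). Fast global convergence of natural policy gradient methods with entropy regularization. *Operations Research*, 70.

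Du, S. S., Kakade, S. M., Wang, R., and Yang, L. F. (2020). Is a good representation sufficient for sample efficient reinforcement learning? *ICLR*.

Foster, D. J., Mhammedi, Z., and Rohatgi, D. (2025). Is a good foundation necessary for efficient reinforcement learning? The computational role of the base model in exploration. *COLT*.

Hamza, I. and Chen, Z. (2026). Achieving $\epsilon^{-2}$ sample complexity for single-loop actor-critic under minimal assumptions. arXiv:2605.13639.

Kumar, N., Dahan, T., Cohen, L., Barua, A., Ramponi, G., Levy, K. Y., and Mannor, S. (2026). Optimal sample complexity for single time-scale actor-critic with momentum. arXiv:2602.01505.

Li, G., Wei, Y., Chi, Y., and Chen, Y. (2023). Softmax policy gradient methods can take exponential time to converge. *Mathematical Programming*.

Li, Y., Lan, G., and Zhao, T. (2024). Homotopic policy mirror descent: Policy convergence, algorithmic regularization, and improved sample complexity. *Mathematical Programming*.

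Liu, H., Snyder, B., and Wei, C.-Y. (2026). On the complexity of offline reinforcement learning with $Q^*$-approximation and partial coverage. arXiv:2602.12107.

Mei, J., Xiao, C., Szepesvári, C., and Schuurmans, D. (2020). On the global convergence rates of softmax policy gradient methods. *ICML*.

Müller, J. and Cayci, S. (2024). Essentially sharp estimates on the entropy regularization error in discrete discounted Markov decision processes. arXiv preprint.

Nesterov, Y. and Nemirovskii, A. (1994). *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM.

Tan, Z. (2026). Unregularized convergence of single-loop, entropy-regularized natural actor-critic. arXiv preprint.

Tsitsiklis, J. N. and Van Roy, B. (1997). An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control*, 42.

Wang, Y., Wang, R., and Kakade, S. M. (2021). An exponential lower bound for linearly-realizable MDPs with constant suboptimality gap. arXiv:2103.12690.

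Weisz, G., Amortila, P., and Szepesvári, C. (2021). Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. *ALT*.

Yuan, R., Du, S. S., Gower, R. M., Lazaric, A., and Xiao, L. (2023). Linear convergence of natural policy gradient methods with log-linear policies. *ICLR*.

## A Technical Details

### A.1 Proofs for Section 3

**Proof of Lemma 3.1 (Regularization Path).**

(i) *Bounds.* Write $Q^\pi_\tau=Q_0^\pi-\tau C^\pi$. Here $0\le C^\pi\le H\log|\mathcal A|$, and $C^\pi=0$ for the uniform policy. Maximizing over $\pi$ gives the stated bounds. The argument for $V^*_\tau$ is identical.

(ii) *Integral identity.* Fix $(s,a)$. The function

$$\beta\mapsto\beta Q^*_{1/\beta}=\max_\pi\,(\beta Q_0^\pi-C^\pi)$$

is convex and tends to zero as $\beta\downarrow0$. It has subgradient $Q_0^{\pi^*_{1/\beta}}$ at $\beta$. Integrating gives the identity.

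(iii) *Approximation.* The integrand is monotone in $\beta$ and lies in $[0,H]$. Its equally spaced Riemann sums therefore converge uniformly in $(s,a)$. Thus $Q^*_\tau$ is a uniform limit of convex combinations of functions $Q_0^\pi$. The distance to the finite-dimensional feature span is convex, continuous and attained, which proves the last claim. $\square$

**Proof of Lemma 3.2 (Second-Order Stability).**

(i) *Divergence.* At each state, $\pi^*_\tau\propto\pi e^{-v}$. By Hoeffding's lemma,

$$D_{KL}(\pi\|\pi^*_\tau)=\mathbb E_\pi v+\log\mathbb E_\pi e^{-v}\le z^2/2 .$$

(ii) *Values.* The Gibbs variational identity gives

$$\mathbb E_{a\sim\pi}Q^*_\tau(s,a)-\tau\mathrm{KL}_\pi(s)=V^*_\tau(s)-\tau D_{KL}\big(\pi(\cdot|s)\,\|\,\pi^*_\tau(\cdot|s)\big).$$

One step of soft policy evaluation therefore moves $V^*_\tau$ or $Q^*_\tau$ by at most $\tau z^2/2$. The evaluation operators are $\gamma$-contractions, so a geometric series gives all three bounds.

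(iii) *Moments.* Pinsker's inequality gives $\|\pi(\cdot|s)-\pi^*_\tau(\cdot|s)\|_1\le z$. The two laws of $(s_t,a_t)$ then differ by at most $(t+1)z$ in $L_1$. Summing with weights $(1-\gamma)\gamma^t$ yields $\|d^\pi-d^{\pi^*_\tau}\|_1\le Hz$. Assumptions 1 and 3 complete the proof. $\square$

### A.2 Proofs for Section 4

**Proof of Lemma 4.1 (One-Stage Tracking).** Drop the index $k$, write $\theta^*=\theta^*_\tau$, and count time from the start of the stage. Put $u_t=\theta_t-\theta^*$ and $\bar u_t=\tau\omega_t-\theta^*$. With $g_t$ denoting the critic's update direction,

$$u_{t+1}=u_t+\alpha g_t,\qquad \bar u_{t+1}=(1-\tau\eta)\bar u_t+\tau\eta\,u_{t+1}. \tag{3}$$

Let $\mathbb E_t$ denote expectation given the history before the sample at time $t$. Let $E_t$ be the event that $\|u_j\|\le\ell$ for all $j\le t$. On $E_t$, (3) also gives $\|\bar u_t\|\le\ell$.

(i) *The current policy.* Work on $E_t$ and write $\pi=\pi_{\omega_t}$. Its logit error is at most $\rho+\epsilon_\infty/\tau\le2\rho$. Lemma 3.2 gives $\Sigma(\pi)\succeq(\kappa/2)I$. Together with admissibility, it also gives

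$$\big\|(\mathcal T^\pi_\tau)^n(\phi^\top\theta^*)-\phi^\top\theta^*\big\|_\infty\le2H\tau\rho^2+2\epsilon_\infty\le4H\rho\ell=\frac{m\ell}{8}. \tag{4}$$

By Lemma 3.1, $\|\phi^\top\theta_t\|_\infty\le H+2\ell$. Hence

$$\|g_t\|\le H(1+\tau\log|\mathcal A|)+2H+4\ell\le G.$$

(ii) *Critic drift.* Let $P_\pi$ be the transition kernel on state-action pairs. For either sampling scheme, $\gamma\,d^\pi P_\pi\le d^\pi$. Jensen's inequality then bounds the operator norm of $P_\pi$ on $L_2(d^\pi)$ by $\gamma^{-1/2}$. For $f=\phi^\top u_t$,

$$\mathbb E_{d^\pi}\big[f\,(f-\gamma^nP_\pi^nf)\big]\ge(1-\sqrt\gamma)\,\mathbb E_{d^\pi}[f^2]\ge m\|u_t\|^2 .$$

Given the sampled pair, $\hat Q$ has conditional mean $(\mathcal T^\pi_\tau)^n(\phi^\top\theta^*)+\gamma^nP_\pi^nf$. Combining this with (4),

$$2\langle u_t,\mathbb E_tg_t\rangle\le-2m\|u_t\|^2+\frac{m\ell}{4}\|u_t\|\le-m\|u_t\|^2+\frac{m\ell^2}{64}.$$

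Also $\alpha G^2\le m\ell^2/64$. Therefore, on $E_t$,

$$\|u_{t+1}\|^2\le(1-\alpha m)\|u_t\|^2+\frac{\alpha m\ell^2}{32}+\xi_t,\qquad \xi_t=2\alpha\mathbf 1_{E_t}\langle u_t,g_t-\mathbb E_tg_t\rangle. \tag{5}$$

(iii) *Concentration.* The $\xi_t$ are martingale differences whose conditional ranges have length at most $4\alpha\ell G$. For fixed $t$, let $Z_t=\sum_{j<t}(1-\alpha m)^{t-1-j}\xi_j$. The squared weights sum to at most $1/(\alpha m)$. By the Azuma–Hoeffding inequality,

$$\mathbb P\big(Z_t>\ell^2/64\big)\le\exp\Big(-\frac{m\ell^2}{2^{15}\alpha G^2}\Big)=e^{-L}.$$

The probability that this happens for some $t\le N$ is at most

$$8MLe^{-L}\le8Me^{-L/2}=\frac{\delta}{2(k+1)^2}.$$

(iv) *Synthesis.* Outside that event, induction in (5) shows that $E_t$ holds for every $t\le N$, with

$$\|u_t\|^2\le(1-\alpha m)^t\frac{\ell^2}{4}+\frac{3\ell^2}{64}.$$

For $t\ge N/2$, we have $(1-\alpha m)^t\le e^{-3}$ and so $\|u_t\|\le\ell/4$. Applying (3) over the second half of the stage, with $\tau\eta\ge\alpha m$, gives $\|\bar u_N\|\le(e^{-3}+\frac14)\ell\le0.3\,\ell$. $\square$

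**Proof of Theorem 4.1 (Unregularized Last-Iterate Convergence).**

(i) *Initialization.* Assumption 3 implies $\|\theta\|\le\|\phi^\top\theta\|_\infty/\sqrt\kappa$ for every $\theta$. In an admissible stage, $\epsilon_\infty/\sqrt\kappa\le\ell_k/128$. Thus

$$\|\theta^*_{\tau_0}\|\le(H+\epsilon_\infty)/\sqrt\kappa\le\ell_0/2,$$

and stage 0 satisfies the hypothesis of Lemma 4.1.

(ii) *Lowering the temperature.* By Lemma 3.1,

$$\|\theta^*_{\tau_{k+1}}-\theta^*_{\tau_k}\|\le\frac{H\zeta\tau_k\log|\mathcal A|+2\epsilon_\infty}{\sqrt\kappa}\le\frac{\ell_k}{10}.$$

The rescaling between stages preserves $\tau\omega$. After a successful stage $k$, both errors for the next stage are therefore at most $0.4\,\ell_k\le\ell_{k+1}/2$. Lemma 4.1 applies inductively, and its failure probabilities sum to less than $\delta$.

(iii) *Unregularized gap.* Each policy in an admissible stage $k$ now has logit error at most $2\rho$. Since $V_0^\pi\ge V^\pi_{\tau_k}$, Lemmas 3.1 and 3.2 give

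$$V_0^*-V_0^\pi\le H\tau_k\log|\mathcal A|+2H\tau_k\rho^2,$$

which proves (2).

If the action gap is $\Delta$, compare a suboptimal action $a$ with an optimal one. Lemma 3.1 yields

$$\pi(a|s)\le\exp\big(-\Delta/\tau_k+H\log|\mathcal A|+4\rho\big).$$

The performance difference identity then gives

$$\|V_0^*-V_0^\pi\|_\infty\le eH^2|\mathcal A|^{H+1}e^{-\Delta/\tau_k}. \tag{6}$$

(iv) *Synthesis.* The number of updates through stage $k$ is at most $8(k+1)M_kL_k$, where

$$k\le\frac1\zeta\log\frac{\tau_0}{\tau_k},\qquad \frac1\zeta=\mathcal O\Big(\frac{H^3\log|\mathcal A|}{\kappa^{3/2}}\Big),\qquad M_k=\mathcal O\Big(\frac{H^8}{\kappa^4}\big(\tau_k^{-1}+\log|\mathcal A|\big)^2\Big).$$

The stopping stage in (a) has $\tau_k\ge\varepsilon/(4H\log|\mathcal A|)$. The hypothesis on $\varepsilon$ makes this stage admissible, and substitution proves (a).

For fixed problem constants, the same count shows that an update $t$ in stage $k$ satisfies $t=\tilde{\mathcal O}(\tau_k^{-2})$. Hence $\tau_k=\tilde{\mathcal O}(t^{-1/2})$, and (b) follows from (2) and (6). $\square$

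**Proof of Corollary 4.1 (Ideal Annealed Iteration).** Suppose that $\|\tau\omega-\theta^*_\tau\|\le\ell/2$ in an admissible stage. As in (4), we have $\|Q^{\pi_\omega}_\tau-\phi^\top\theta^*_\tau\|_\infty\le m\ell/8$ and $\Sigma(\pi_\omega)\succeq(\kappa/2)I$. Least-squares projection is nonexpansive in $L_2(d^{\pi_\omega})$, so

$$\|\theta_\tau(\omega)-\theta^*_\tau\|\le\sqrt{2/\kappa}\;m\ell/8\le\ell/8 .$$

The update sets $\tau\omega$ equal to this critic. Steps (i)–(iv) of the preceding proof now apply with one iteration per stage. $\square$

### A.3 Proofs for Section 5

**Proof of Lemma 5.1 (Critic Formula).** All values below are regularized values of $\pi_\omega$.

(i) *Bandit states.* Let $\Psi_v(x)=\log\big(\frac18\sum_ae^{xv(a)}\big)$. At a bandit state with vector $v$, the mean reward is $\Psi_v'$ and the divergence from uniform is $x\Psi_v'-\Psi_v$. The regularized one-step payoff is therefore $[\Psi_v]$. Direct calculation gives

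$$\Psi_{v_R}=c_ix+f_i,\qquad \Psi_{v_{S_i}}=c_ix,\qquad \Psi_{v_{F_i}}=c_ix+\Lambda(f_i).$$

Consequently,

$$V(\bar S_1)=0,\qquad V(\bar R)-V(\bar S_i)=H[f_i],\qquad V(\bar F_i)=H\big(c_i+[\Lambda\circ f_i]\big).$$

(ii) *Loops.* The Bellman equations at $R_i$ and $S_i$ read

$$\gamma V(R_i)=c_i+[f_i]+(2\gamma-1)V(D_i),\qquad \gamma V(S_i)=c_i+(2\gamma-1)V(D_i).$$

The action-values of the two action groups at $D_i$ thus differ by $[f_i]$. The first group has probability $p(y_i)$, and $\mathrm{KL}_\pi(D_i)=y_ip(y_i)-\Lambda(y_i)$. Hence

$$V(D_i)=\frac H2\Big(c_i+p(y_i)[f_i]-\tau\big(y_ip(y_i)-\Lambda(y_i)\big)\Big).$$

Since $[\Lambda\circ f_i]=(1-\tau x)p(f_i)f_i'+\tau\Lambda(f_i)$, subtraction gives

$$V(\bar F_i)-2V(D_i)=HW_i .$$

(iii) *Probes.* In both versions, the action-value of a side is $\chi$ times its expected exit value, plus $\epsilon$ on side $-$. By (i), (ii) and $\lambda=\chi Hq$, the difference between the two sides of probe $i$ is

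$$C_i=\lambda\big([f_i]-KW_1-4\cdot\mathbf 1\{i=2\}W_2\big)-\epsilon. \tag{7}$$

(iv) *Synthesis.* For the uncentered critic, first minimize over the block indicators. For the centered critic, these features vanish. In both cases the loss splits into separate functions of $\theta_x$, $\theta_{y_1}$ and $\theta_{y_2}$.

At a bandit state, $Q$ equals the reward plus a constant. Hence $\theta_x=1$. The loss for $\theta_{y_i}$ has the form

$$b_D\big(\theta_{y_i}-[f_i]\big)^2+b_P\big(\lambda\theta_{y_i}-C_i\big)^2,\qquad 0\le b_D\le1 .$$

- In Version A, each side has visitation mass $1/(15(1+\gamma))\ge1/30$. The weight $b_P$ is half this mass, so $b_P\ge1/60$.
- In Version B, each side has mass $1/(26H)$. If the policy gives the sides probabilities $\pi_+$ and $\pi_-$, then $b_P=(\pi_+^2+\pi_-^2)/(26H)\ge1/(52H)$.

In both versions $\lambda^2b_P\ge1$. The minimizer is $(1-w_i)[f_i]+w_iC_i/\lambda$, where $w_i=\lambda^2b_P/(\lambda^2b_P+b_D)\in[\frac12,1]$. Substituting (7) completes the proof. $\square$

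**Proof of Lemma 5.2 (Structural Properties).**

(i) *Path realizability.* First let $\epsilon=0$. For $\tau>0$, take $x=1/\tau$ and $y_i=f_i(x)$. Then $W_i=0$ and $[f_i]=\tau y_i$. By the preceding proof, $Q^{\pi_\omega}_\tau$ equals

$$\tau\big(x\phi_x+y_1\phi_{y_1}+y_2\phi_{y_2}\big)$$

plus a function that is constant on each block. It therefore lies in the feature span, and $\pi_\omega\propto\exp(Q^{\pi_\omega}_\tau/\tau)$. The latter relation gives the soft Bellman optimality equation, so $Q^{\pi_\omega}_\tau=Q^*_\tau$.

A positive $\epsilon$ raises $Q^*_\tau$ by $\epsilon$ on the negative probe sides and leaves it unchanged elsewhere. Thus Assumption 2 holds with $\epsilon_\infty=\epsilon$.

(ii) *Norms and moments.* We have $\|\phi\|^2\le1+\lambda^2/4\le\lambda^2$. The three non-indicator features have disjoint supports and have $\nu$-mean zero on each block. Hence $\mathbb E_\nu[\phi\phi^\top]$ is diagonal.

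Its indicator entries are at least $1/15$, and its $y_i$ entries are at least $1$. Its $x$ entry is at least $1/20$, because three states carry the vector $v_R$. Since $d^\pi\ge\nu/H$, the rescaled moment matrix is at least

$$\frac{I}{20H\lambda^2}\succeq\frac{I}{1280H^2}.$$

(iii) *Action gap.* The nonzero gaps at bandit states are at least $1/4$. The gap at $D_i$ is $1-c_i\ge1/4$. The gap at a Version B probe is $\lambda(1-c_i)-\epsilon\ge1$. $\square$

### A.4 Proofs for Section 6

Taking $H_0$ large makes $K$ exceed any required universal constant. Write $h_t=x_{t+1}-x_t$ and $a_t=\tau\eta_t\in[0,1]$. The quantities $f_i,\Gamma_i,B_i,w_i$ are evaluated at iterate $t$.

**Proof of Lemma 6.1 (Lag Amplification).**

(i) *One-step inequality.* The discretization error

$$\mathcal E_t=f_1(x_t+h_t)-f_1(x_t)-h_tf_1'(x_t)$$

is nonnegative, by convexity of $f_1$.

In an exact run, $\tau x_{t+1}=(1-a_t)\tau x_t+a_t$. Thus $\tau x_t\le1$ and $h_t=\eta_t(1-\tau x_t)\ge0$. Lemma 5.1 gives

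$$e_{t+1}=(1-a_t)e_t+\mathcal E_t+w_1K\big(h_tf_1'\Gamma_1+a_tB_1\big).$$

In a perturbed run, put $\epsilon'=\epsilon/(8\lambda)$. Each of $\theta_x,\theta_{y_1},\theta_{y_2}$ is a difference of two fitted action-values. Its error is therefore at most $2\epsilon/H\le\epsilon'$. It follows that $0\le h_t\le(1+\epsilon')\eta_t\le2\eta_t$. Using $0<f_1'<1$ and $w_1\epsilon/\lambda\ge4\epsilon'$,

$$e_{t+1}\ge e_t+\mathcal E_t+\eta_t\big(w_1Kf_1'\Gamma_1+2\epsilon'\big).$$

Set $\epsilon'=0$ for an exact run. In both cases, $e_t\ge0$ implies $\Gamma_1\ge0$ and

$$e_{t+1}\ge(1-a_t)e_t+\mathcal E_t+\frac K4h_tf_1'\Gamma_1+\frac K2a_tB_1+\epsilon'h_t. \tag{8}$$

Since $e_0=0$, the lag is always nonnegative.

For the remaining claim, we may assume that some iterate has $x_t>1$. This forces $\tau<1$. Let $t_2$ be the first time with $x_{t_2}>1/2$, and put $e_*=10^{-5}$. Steps (ii)–(iv) show that $e_t\ge e_*$ for some $t\le t_2$. Suppose, to the contrary, that $e_t<e_*$ for all $t\le t_2$.

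(ii) *Local growth.* For $t<t_2$, the following bounds hold:

- $a_t\le2h_t$, because $\tau<1$ and $x_t\le1/2$;
- $f_1'\Gamma_1\ge e_t/12$, because $f_1'\ge1/2$ and $p'\ge1/6$ on $[-e_*,1/2]$;
- $\mathcal E_t\ge\min(h_t,1/2)^2/12$, because $f_1''\ge1/6$ on $[0,1]$.

Since $\mathcal E_t\le e_{t+1}<e_*$, the last bound implies $h_t<0.011$. For $K\ge2400$, (8) now gives

$$e_{t+1}\ge\Big(1+\frac{Kh_t}{50}\Big)e_t+\frac{h_t^2}{12}+\epsilon'h_t,\qquad t<t_2. \tag{9}$$

(iii) *An initial lag is unavoidable.* Let $t_1$ be the first time with $x_{t_1}\ge1/8$. Then $x_{t_1}\le0.14$. Summing (9) and applying the Cauchy–Schwarz inequality,

$$e_{t_1}\ge\frac1{768\,t_1}+\frac{\epsilon'}8>e^{-K/400}. \tag{10}$$

For an exact run, the last inequality follows from $t_1\le e^{K/500}$. For a perturbed run, it follows from $\epsilon\ge e^{-K/500}$ and $\lambda\le1024K$.

(iv) *No step sizes avoid amplification.* We claim that, for $t_1\le t<t_2$,

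$$h_t\le\frac{100}K\log\frac{e_{t+1}}{e_t}+12\big(\sqrt{e_{t+1}}-\sqrt{e_t}\big).$$

Both terms on the right are nonnegative by (9). If $Kh_t\le50$, the first term is at least $h_t$, because $\log(1+z)\ge z/2$ on $[0,1]$. If $Kh_t>50$, then $e_{t+1}\ge2e_t$ and $e_{t+1}\ge h_t^2/12$. In that case

$$\sqrt{e_{t+1}}-\sqrt{e_t}\ge(1-2^{-1/2})\frac{h_t}{\sqrt{12}}\ge\frac{h_t}{12},$$

which proves the claim. Summing it and using (10),

$$0.36\le x_{t_2}-x_{t_1}\le\frac{100}K\log\frac1{e_{t_1}}+12\sqrt{e_*}<0.25+0.04 .$$

This is a contradiction.

(v) *Synthesis.* For $y_1\le f_1$, both $\Gamma_1$ and $B_1$ are nonincreasing in $y_1$. Both are positive at $y_1=f_1-e_*$. By compactness, there is a universal $c_0>0$ such that $\Gamma_1,B_1\ge c_0$ whenever $0\le x_t\le32$ and $e_t\ge e_*$.

At such an iterate, (8) gives

$$e_{t+1}\ge(1-a_t)e_*+a_tKc_0/2\ge e_*.$$

The lag reaches $e_*$ by time $t_2$, and it then stays at least $e_*$ while $x_t\le32$. Every iterate with $x_t>1$ has $t\ge t_2$, which completes the proof. $\square$

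**Proof of Theorem 6.1 (Exponential Lower Bound).** We prove by induction that $y_{2,t}\le0$. Define

$$I_t=f_2'\,(1-4w_2\Gamma_2)-w_2Kf_1'\Gamma_1,\qquad I_t'=f_2-4w_2B_2-w_2KB_1 .$$

In an exact run, Lemma 5.1 gives

$$y_{2,t+1}=(1-a_t)y_{2,t}+h_tI_t+a_tI_t' .$$

In a perturbed run, the term $-w_2\epsilon/\lambda$ outweighs the critic error, so $y_{2,t+1}\le y_{2,t}+\eta_tI_t$. It therefore suffices to show that $I_t\le0$ and $I_t'\le0$ whenever $y_{2,t}\le0$. Throughout, $\Gamma_1\ge0$ by Lemma 6.1, and $f_2'(x)=e^x/(1+e^x)-3/4$.

(i) *Early phase: $x_t\le1$.* Since $1<\log3$, we have $f_2'\le0$ and $f_2\le0$. Then $\Gamma_2\le p(f_2)\le1/4$, so $1-4w_2\Gamma_2\ge0$. Both inequalities follow.

(ii) *Middle phase: $1<x_t\le32$.* Here $|f_2'|\le1/4$, $|\Gamma_2|\le1$ and $f_2\le8$. By Lemma 6.1,

$$I_t\le\frac54-\frac{Kc_0}4\le0,\qquad I_t'\le8-\frac{Kc_0}2\le0 .$$

(iii) *Late phase: $x_t>32$.* Now $f_2'>0$ and $f_2\ge x_t/4-\log2\ge7$. Hence $\Gamma_2\ge p(7)-p(0)\ge1/2$, which gives $I_t\le0$. Since $y_{2,t}\le0\le f_2$,

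$$B_2\ge\Lambda(f_2)-\Lambda(0)-p(0)f_2\ge\tfrac34f_2-\log4 .$$

Therefore $I_t'\le f_2-2B_2\le2\log4-f_2/2<0$.

(iv) *Synthesis.* Every iterate moves from $D_2$ to $R_2$ with probability $p(y_{2,t})\le1/4$. By the loop calculation in Lemma 5.1 at $\tau=0$,

$$J_0(\pi_t)\le\frac H2\Big(\frac14\cdot1+\frac34\cdot\frac34\Big)=\frac{13H}{32}.$$

The policy that always moves to $R_2$ and takes reward 1 there has value $H/2$. The gap is thus at least $3H/32$. $\square$

**Proof of Corollary 6.1 (Exponential Separation).** By Lemma 5.2, Theorem 4.1 and Corollary 4.1 apply with $|\mathcal A|=8$, $\kappa=1/(1280H^2)$ and $\epsilon_\infty\le H^{-9}$. The approximation threshold is $\mathcal O(H^8\epsilon_\infty)=\mathcal O(1/H)$. We may therefore take $\varepsilon=1$ for large $H$, which gives (a). Parts (b) and (c) are Theorem 6.1. $\square$
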